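# Rank-Correlation Matching for Gaussian Copulas with Discrete Unbounded Marginals: Sharper Error Bounds and Optimal Deterministic Query Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a Gaussian copula to a rank correlation means solving $r(\rho)=r^*$ for the correlation $\rho$ of the underlying normals. For discrete unbounded marginals, Avramidis truncates the supports and bounds the error by a multiple of the squared tail probability $t^2$. The resulting work can be arbitrarily large when tails are heavy or scales are large. We approximate the tails instead of discarding them, assuming that each marginal's distribution function and quantile function can be evaluated. With $O(n)$ additional evaluations, $t^2$ is replaced by $t^2/n$. For an integer-valued tail with monotone masses, the largest being $\tau$, it is replaced by $\tau t/n^2$. The bounds are computable and uniform over $\rho\in[-1,1]$. If the largest atoms are bounded away from one, any feasible target is matched to within $\delta$ with $O(\delta^{-1})$ evaluations for arbitrary marginals, and with $O(\delta^{-1/3})$ evaluations for unimodal integer-valued marginals with known modes. In unit-cost real arithmetic, the total work has the same order, up to logarithmic factors in the second case. Neither exponent can be improved by a deterministic algorithm that accesses the marginals in this way.

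**Keywords:** Gaussian copula; rank correlation; unbounded discrete distribution; unimodality; computational complexity.

## 1 Introduction

The NORTA construction (Cario and Nelson, 1997) couples two distribution functions $F_1,F_2$ by setting

$$U_k=\Phi(Z_k),\qquad X_k=F_k^{-1}(U_k),\qquad k=1,2. \tag{1}$$

Here $(Z_1,Z_2)$ is standard bivariate normal with correlation $\rho$, $\Phi$ is the standard normal distribution function, and $F^{-1}(u)=\inf\{x:F(x)\ge u\}$. The rank correlation is $r(\rho)=\operatorname{Corr}(F_1(X_1),F_2(X_2))$. Given a *feasible* target $r^*\in[r(-1),r(1)]$ and a tolerance $\delta\in(0,1)$, we seek $\rho$ with

$$|r(\rho)-r^*|\le\delta. \tag{2}$$

In higher dimensions, one such problem arises for each pair of coordinates.

Avramidis et al. (2009) treat the *discrete* problem, in which both marginals are discrete. Channouf and L'Ecuyer (2009) treat the *mixed* problem, in which one is continuous. Both cut unbounded supports at a fixed quantile. The closest work to ours is Avramidis (2014), whose Propositions 5 and 7 make truncation rigorous. In the discrete problem, his bound is quadratic in the probabilities discarded on the right and linear in those discarded on the left. In the mixed problem it is linear in the discarded probability. Each evaluation of the discrete approximation needs one bivariate normal integral for every pair of retained points. He leaves open the efficient solution of problems with large scale parameters.

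Hermite expansions replace the double sum by a power series in $\rho$ (Han and De Oliveira, 2016; Xiao, 2016; Jia et al., 2023). The exact coefficients are still sums over the supports, and convergence is slow near $|\rho|=1$. We know of no earlier analysis that determines the worst-case complexity of (2).

We access a marginal $F$ by *probes*. A probe specifies either $x\in\mathbb R$, or $u\in(0,1)$ and hence $x=F^{-1}(u)$. It returns $x$, $F(x-)$ and $F(x)$. This asks for more than the list of masses used by truncation, but $F^{-1}$ is needed in any case to sample from (1). An *operation* is an exact real arithmetic step, a comparison, a floor, or an evaluation of an elementary function, $\Phi$, $\Phi^{-1}$ or the bivariate normal integral.

Our main contribution is the error bound of Proposition 5. It improves the order of the truncation bounds, for left and right tails and for discrete and mixed problems.

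Our second contribution is to evaluate the resulting approximation in nearly linear time. With $\sigma^2=\min_k\operatorname{Var}[F_k(X_k)]>0$ and $\xi=1/(\delta\sigma^2)$, this solves (2) with $O(\xi)$ probes and operations for arbitrary marginals. For unimodal integer-valued marginals with known modes, $O(\xi^{1/3})$ probes and $\xi^{1/3}(\log\xi)^{O(1)}$ operations suffice (Proposition 10). This class contains the Poisson, negative binomial and discrete Pareto families. The constants are absolute, which answers the question about large scales for these families in our model of computation.

Our third contribution is a set of matching lower bounds, in terms of $\delta$, on the number of probes of deterministic algorithms (Proposition 11).

Several of the tools are borrowed. Flattening a monotone distribution on blocks goes back to Birgé (1987). Canonne and Rubinfeld (2014) combine it with an access model similar to ours. Our count of adaptive subdivisions follows Birman and Solomyak (1967), and the lower bounds use the adversary method (Traub et al., 1988). Other sources are credited where they are used.

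Section 2 gives estimates valid for all marginals. Section 3 develops the main bound and the algorithm. Lower bounds are proved in Section 4, and Section 5 compares the method with truncation.

## 2 General Marginals

All marginals are assumed non-degenerate. The *score function* of $F$ is $h=F\circ F^{-1}$. It is nondecreasing and equals $F(x)$ on each *atom interval* $(F(x-),F(x)]$. Almost everywhere else, $h(u)=u$. Thus $F_k(X_k)=h_k(U_k)$, and we write $\mu_k$ and $\sigma_k^2$ for its mean and variance.

A variance is small only if one atom carries nearly all the mass. Indeed, if the atoms have masses $p_i\le p_{\max}$, then $\mu=(1+\sum p_i^2)/2\le(1+p_{\max})/2$. Since $h(v)\ge v$, Jensen's inequality gives

$$\sigma_k^2=\iint_{u<v}(h_k(v)-h_k(u))^2\,dv\,du\ge\int_0^1\frac{(1-h_k(u))^3}{3}\,du\ge\frac{(1-p_{\max})^3}{24}. \tag{3}$$

Any nondecreasing $h_k:(0,1)\to[0,1]$ equals $\nu_k([0,u))$ almost everywhere, for a measure $\nu_k$ of mass at most one. The mean product is therefore

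$$g(\rho)=\mathbb E[h_1(U_1)h_2(U_2)]=\iint S_\rho\,d\nu_1\,d\nu_2,\qquad S_\rho(u,v)=\mathbb P(U_1>u,\,U_2>v). \tag{4}$$

For $u,v\in(0,1)$, the derivative $\partial S_\rho/\partial\rho$ is a value of the bivariate normal density, so it lies in $(0,1/(2\pi\sqrt{1-\rho^2})]$. Hence $r$ is strictly increasing, as shown by Avramidis (2014, Corollary 2), and

$$|r(\rho)-r(\rho')|\le\frac{|\arcsin\rho-\arcsin\rho'|}{2\pi\sigma_1\sigma_2}\le\frac{|\rho-\rho'|^{1/2}}{\sigma_1\sigma_2}. \tag{5}$$

We measure approximation errors in the norm

$$\|e\|=\sup_{0\le a\le b\le1}\Big|\int_a^b e(u)\,du\Big|,$$

which allows errors of opposite sign to cancel. Quantities computed from approximations $\tilde h_k$ carry a tilde. The first step of the next proof is a form of Koksma's inequality (see Kuipers and Niederreiter, 1974).

**Lemma 1** *Let $\tilde h_k:(0,1)\to[0,1]$ be nondecreasing, with $\|h_k-\tilde h_k\|\le\epsilon_k$ for $k=1,2$. Then $|\sigma_k^2-\tilde\sigma_k^2|\le2\epsilon_k$. If $\tilde\sigma_1\tilde\sigma_2>0$, then*

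$$\sup_{-1\le\rho\le1}|r(\rho)-\tilde r(\rho)|\le B:=\frac{\epsilon_1+\epsilon_2}{\tilde\sigma_1\tilde\sigma_2}+2\max_k\frac{\epsilon_k}{\tilde\sigma_k^2}. \tag{6}$$

*Proof.* For $U$ uniform,

$$\operatorname{Cov}(e(U),1\{U>a\})=a\int_a^1e-(1-a)\int_0^ae,$$

which has absolute value at most $\|e\|$. Integrating over level sets gives $|\operatorname{Cov}(e(U),\psi(U))|\le\|e\|$ for every monotone $\psi$ with values in $[0,1]$.

Put $e_k=h_k-\tilde h_k$. The choice $\psi=(h_k+\tilde h_k)/2$ proves the variance bound. The covariances $c$ and $\tilde c$ of the two pairs satisfy

$$c-\tilde c=\operatorname{Cov}(e_1(U_1),h_2(U_2))+\operatorname{Cov}(\tilde h_1(U_1),e_2(U_2)).$$

For every $\rho\in[-1,1]$, the functions $\mathbb E[h_2(U_2)\mid U_1=u]$ and $\mathbb E[\tilde h_1(U_1)\mid U_2=u]$ are monotone with values in $[0,1]$. Thus $|c-\tilde c|\le\epsilon_1+\epsilon_2$. Finally,

$$r-\tilde r=\frac{c-\tilde c}{\tilde\sigma_1\tilde\sigma_2}+r\Big(1-\frac{\sigma_1\sigma_2}{\tilde\sigma_1\tilde\sigma_2}\Big).$$

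Here $|r|\le1$, and the last ratio lies between $\sigma_1^2/\tilde\sigma_1^2$ and $\sigma_2^2/\tilde\sigma_2^2$. This gives (6). □

**Lemma 2** *Let $a<b$ each be $0$, $1$, or a value of $F$, and put $t=b-a$. With $n-1$ probes one can replace $h$ on $(a,b]$ by a step function with fewer than $2n$ steps, equal on each step to its right endpoint, with $\int_a^b|h-\tilde h|\le t^2/(2n)$.*

*Proof.* Probe at $u_j=a+jt/n$ for $0<j<n$, and cut $(a,b]$ at the returned values $F(x_j-)\le u_j\le F(x_j)$. Each piece is either an atom interval, on which $\tilde h=h$, or has length $m\le t/n$. Inside a piece of the second kind, $u\le h(u)\le\tilde h(u)$, so the piece contributes at most $m^2/2\le mt/(2n)$. Summing proves the bound. □

The order $1/n$ is classical for monotone functions; see Gaillard et al. (2023). We next show that monotonicity of the *masses* gives a higher order.

## 3 The Discrete and Mixed Problems

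### 3.1 Preliminaries

A *comb* with $K$ teeth on $(a,a+m]$ is the function that rounds $u$ up to the grid $a+q,a+2q,\dots,a+Kq$, where $q=m/K$. It represents $K$ equal atoms. We allow $K=\infty$, meaning $q=0$ and the identity function. For $u$ uniform on the interval, the comb has mean $a+(m+q)/2$ and variance $(m^2-q^2)/12$.

A *comb function* consists of finitely many combs on a partition of $(0,1]$. It is nondecreasing, and its mean and variance take $O(1)$ operations per comb.

**Lemma 3** *Let consecutive atoms of $F$, with masses in $[p,P]$, fill the interval $(a,a+m]$. Let $\tilde h$ be the comb on this interval with as many teeth as there are atoms if $p>0$, and with $K=\infty$ if $p=0$. Put $V=\sqrt P-\sqrt p$ and $E(u)=\int_a^u(h-\tilde h)$. Then*

$$0\le E(a+m)\le\tfrac12mV^2,\qquad -mV\sqrt P\le E(u)\le mV\sqrt P+\tfrac12mV^2\quad(a\le u\le a+m).$$

*Proof.* If $p=0$, then $E$ increases from $0$ to $\frac12\sum p_i^2\le mP/2$. If $p=P$, then $E=0$. Assume $0<p<P$, and translate so that $a=0$.

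Number the masses $p_1,\dots,p_K$, and put $q=m/K$ and $d_i=p_i-q$. Bounding the convex functions $(x-q)^2$ and $(x-q)^+$ by their chords on $[p,P]$ gives

$$\sum d_i^2\le K(P-q)(q-p),\qquad \sum d_i^+\le\frac{K(P-q)(q-p)}{P-p}.$$

The first of these is the inequality of Bhatia and Davis (2000). As in Shisha and Mond (1967),

$$K(P-q)(q-p)=m(P+p-q-Pp/q)\le mV^2.$$

Since $\sum d_i=0$ and $P-p\ge V\sqrt P$, we obtain

$$\sum d_i^2\le mV^2,\qquad\Big|\sum_{i\le j}d_i\Big|\le\frac{mV}{\sqrt P}\quad\text{for all }j. \tag{7}$$

The first assertion follows, because $E(m)=\frac12(\sum p_i^2-Kq^2)=\frac12\sum d_i^2$.

For the second, fix $u$. For $0\le\lambda\le1$, consider the masses $p_i(\lambda)=q+\lambda d_i$, with partial sums $f_j(\lambda)$. Let $H(\lambda)$ be the integral of their score function over $(0,u)$, so that $E(u)=H(1)-H(0)$. As a function of $u$, this integral is convex and piecewise linear. It is therefore the maximum of its linear pieces:

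$$H(\lambda)=\max_{1\le j\le K}\ \tfrac12\Big[u^2+\sum_{i\le j}p_i(\lambda)^2-(f_j(\lambda)-u)^2\Big].$$

The maximum is attained at a $j$ with $f_{j-1}(\lambda)\le u\le f_j(\lambda)$. Since $H$ is a maximum of finitely many polynomials in $\lambda$, for all but finitely many $\lambda$ we have, with this $j$,

$$H'(\lambda)=\lambda\sum_{i\le j}d_i^2+\big[q-(f_j(\lambda)-u)\big]\sum_{i\le j}d_i.$$

Both $q$ and $f_j(\lambda)-u$ lie in $[0,P]$. By (7), the first term lies in $[0,\lambda mV^2]$, and the second has absolute value at most $mV\sqrt P$. Integration over $\lambda$ completes the proof. □

### 3.2 Approximation of a Monotone Tail

Let $F$ be integer-valued, with mass $p_i$ at $i$. A tail $\{i>x\}$ or $\{i<x\}$ is *monotone* if its masses do not increase as $i$ moves away from $x$.

**Lemma 4** *Let a monotone tail have known probability $t>0$ and first mass $\tau$. For every integer $n\ge1$, at most $3n$ probes and $O(n)$ operations suffice to replace $h$ on the tail by $O(n)$ combs, with error at most $\frac52\tau t/n^2$ in the norm $\|\cdot\|$.*

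*Proof.* A *block* is a set of consecutive integers with known total mass $m$ and known bounds $[p,P]$ on its individual masses. As before, $V=\sqrt P-\sqrt p$. Start from the whole tail, with bounds $[0,\tau]$, and put $\theta=t\sqrt\tau/n^2$.

Split a block whenever $mV>\theta$, by probing at the midpoint of its probability interval. The probe returns a point $x$ of the block with $p_x>0$, which we keep as a one-tooth comb. Monotonicity gives bounds $[p_x,P]$ and $[p,p_x]$ for the blocks on the two sides of $x$. Each has mass at most $m/2$, and their values of $V$ add up to that of the parent. Blocks of zero mass are dropped.

At depth $j$ there are at most $2^j$ blocks. Each has mass at most $t2^{-j}$, and their values of $V$ sum to at most $\sqrt\tau$. A block that is split at this depth has $V>2^j\sqrt\tau/n^2$. With $J=\lfloor\log_2n\rfloor$, the number of splits is therefore at most

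$$\sum_{j\ge0}\min(2^j,n^22^{-j})\le2^{J+1}+n^22^{-J}\le3n.$$

Replace every terminal block by the comb of Lemma 3. A block with $p>0$ lies between two known integers, so its number of atoms is known. The terminal blocks satisfy

$$mV\sqrt P\le\theta\sqrt\tau,\qquad\sum mV^2\le\theta\sum V\le\theta\sqrt\tau.$$

An integral of $h-\tilde h$ that starts at the left end of the tail's probability interval covers some complete blocks and at most one partial block. By Lemma 3, it lies in $[-\theta\sqrt\tau,\frac32\theta\sqrt\tau]$. This interval has length $\frac52\tau t/n^2$. □

### 3.3 Approximation of the Rank Correlation

For an integer-valued marginal, choose $w$ consecutive integers to be retained exactly. Let $t_-$ and $t_+$ be the probabilities of the tails to their left and right, and let $\tau_-$ and $\tau_+$ be the first masses in these tails. When no points are retained, put $w=0$. We can now state the main result.

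**Proposition 5** *For each marginal, choose an integer $n\ge1$ and one of the following cases that applies to it:*

$$\epsilon=\begin{cases}
1/(2n) & \text{(a) }F\text{ arbitrary},\\[2pt]
(t_-^2+t_+^2)/(2n) & \text{(b) }F\text{ integer-valued},\\[2pt]
5(\tau_-t_-+\tau_+t_+)/(2n^2) & \text{(c) }F\text{ integer-valued, both tails monotone},\\[2pt]
0 & \text{(d) }F\text{ continuous}.
\end{cases} \tag{8}$$

*At most $w+6n+2$ probes and $O(w+n)$ operations produce a comb function $\tilde h$ with $O(w+n)$ combs and $\|h-\tilde h\|\le\epsilon$, together with $\epsilon$, $\tilde\mu$ and $\tilde\sigma$. If $\tilde\sigma_1\tilde\sigma_2>0$, then*

$$|r(\rho)-\tilde r(\rho)|\le\frac{\epsilon_1+\epsilon_2}{\tilde\sigma_1\tilde\sigma_2}+2\max_k\frac{\epsilon_k}{\tilde\sigma_k^2}\qquad\text{for all }\rho\in[-1,1]. \tag{9}$$

*In particular, the right side bounds $|r(\rho)-r^*|$ at any solution of $\tilde r(\rho)=r^*$.*

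*Proof.* In case (a), apply Lemma 2 to $(0,1]$; its steps are one-tooth combs. In cases (b) and (c), probe the retained points and their two neighbors, and keep each retained atom as a one-tooth comb. Then apply Lemma 2 or Lemma 4, respectively, to each tail of positive probability. In case (d), take $\tilde h(u)=u$. The triangle inequality and Lemma 1 finish the proof. □

To compare with truncation, take $n=w$, so that the number of probes is proportional to the number of masses that truncation retains. For fixed marginals, Proposition 5 of Avramidis (2014) charges each marginal an amount of order $t_-+t_+^2$. His Proposition 7, for the mixed problem with $t_-=0$, charges order $t_+$. Case (b) gives order $(t_-^2+t_+^2)/n$ in both problems, with no assumption on shape. Since $\tau_\pm\le t_\pm$, case (c) gains at least one further factor of $n$.

Suppose now that $F$ is *unimodal*, meaning that $p_i$ is nondecreasing for $i\le x_0$ and nonincreasing for $i\ge x_0$. Retain the points with $|i-x_0|<n$. Then $\tau_\pm\le\min(1/n,p_{\max})$, so

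$$\epsilon\le\tfrac52\min\big(n^{-3},\,p_{\max}n^{-2}\big). \tag{10}$$

The Pareto($\alpha$) distribution has $p_i=i^{-\alpha}/\zeta(\alpha)$ for $i\ge1$, where $\alpha>1$. Here $t_-=0$ and $\tau_+\le n^{-\alpha}$. Also $t_+\le n^{1-\alpha}$, because $(\alpha-1)\zeta(\alpha)\ge1$. Thus

$$\epsilon\le\tfrac52n^{-(2\alpha+1)}. \tag{11}$$

### 3.4 Evaluation of the Mean Product

A comb may have very many teeth, so summing (4) term by term would lose the gain. We approximate $S_\rho$ by polynomials on a few polygons, and then sum over the teeth without enumerating them. Local expansion of a kernel is familiar from the fast Gauss transform (Greengard and Strain, 1991). In this subsection, $0<\eta<1/4$, $L=\log(1/\eta)$, and all implied constants are absolute.

**Lemma 6** *For any $\rho\in[0,1]$, one can construct in $L^{O(1)}$ operations a function that is within $O(\eta)$ of $S_\rho$ on $[0,1]^2$ and is a sum of $O(L^2)$ terms*

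$$\Pi(u,v)\,1\{u\in I,\ v\in J,\ v\le u+\kappa\}, \tag{12}$$

*where $I,J$ are intervals, $\kappa\in\mathbb R$, and $\Pi$ is a polynomial of degree $O(L^2)$.*

*Proof.* Write $Z_1=aW+bW'$ and $Z_2=aW-bW'$, where $W,W'$ are independent standard normals, $a=\sqrt{(1+\rho)/2}$ and $b=\sqrt{(1-\rho)/2}$. Let $\phi=\Phi'$, $Q=\Phi^{-1}$, $x=Q(u)$ and $y=Q(v)$. For $b>0$, put $s=(x+y)/2$ and $z=(x-y)/(2b)$.

*Step 1: where $S_1$ suffices.* We have $S_1(u,v)=1-\max(u,v)$. For $u\ge v$, the difference $S_1-S_\rho$ equals $\mathbb P(Z_1>x,Z_2\le y)$. This event implies $W'>z$. It also implies $|aW-x|\le b|W'|$, which has probability at most $2b/(\pi a)\le b$. By symmetry,

$$0\le S_1-S_\rho\le\min\{u,\,v,\,1-u,\,1-v,\,b,\,e^{-z^2/2}\}. \tag{13}$$

If $b<\eta$, we use $S_1$ everywhere. Assume $b\ge\eta$, and use $S_1$ outside $[\eta,1-\eta]^2$.

*Step 2: the polygons.* Partition $[\eta,1-\eta]$ geometrically into $O(L)$ intervals, each of length at most $\min(u,1-u)/6$ for all of its points $u$. On a product $I\times J$ of two of them, $z=\Delta(u,v)(u-v)/(2b)$, where

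$$\Delta(u,v)=\int_0^1Q'(\lambda u+(1-\lambda)v)\,d\lambda.$$

Moving $(u,v)$ within $I\times J$ changes $\omega=\lambda u+(1-\lambda)v$ by at most $\min(\omega,1-\omega)/6$. The function $1/Q'=\phi\circ Q$ is positive and concave, so this move multiplies $1/Q'(\omega)$ by at least $5/6$. Hence $\Delta$ stays within a factor of two of its value $\Delta_0$ at the center of $I\times J$.

Put $R=\sqrt{2L}>1$ and $\kappa=4bR/\Delta_0$. Where $|u-v|\ge\kappa$, we have $|z|\ge R$, and (13) again allows us to use $S_1$. On the strip $-\kappa<v-u\le\kappa$, we have $|z|\le4R$ and $|s|\le R$.

*Step 3: the strip.* Conditioning on $W'$ gives

$$S_\rho(u,v)=G(s,z):=\int\Big[1-\Phi\Big(\frac{s+b|\omega|}{a}\Big)\Big]\phi(\omega+z)\,d\omega.$$

The Cauchy–Schwarz inequality and the norms of the Hermite polynomials give $\int|\phi^{(D)}|\le\sqrt{D!}$, and hence $\sup|\Phi^{(D)}|\le\sqrt{D!}$. Since $a\ge2^{-1/2}$, both pure derivatives of $G$ of order $D\ge1$ are bounded by $2^{D/2}\sqrt{D!}$.

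Interpolate $G$, whose values are bivariate normal integrals, on an equispaced $D\times D$ grid in $[-5R,5R]^2$. Interpolation at $D$ equispaced nodes has operator norm at most $2^{D-1}$. Applying the remainder formula in each variable bounds the error by

$$(1+2^{D-1})\frac{(10R)^D2^{D/2}}{\sqrt{D!}}\le\frac{(30R)^D}{\sqrt{D!}},$$

which is at most $\eta$ for some $D=O(L)$.

It remains to approximate $Q$. We have $Q^{(j)}=T_j(Q)/\phi(Q)^j$, where $T_1=1$ and $T_{j+1}(x)=T_j'(x)+jxT_j(x)$. By induction, $T_j$ has degree $j-1$ and nonnegative coefficients with sum at most $2^jj!$. The Mills-ratio bound $\max(1,|x|)(1-\Phi(|x|))\le\sqrt{\pi/2}\,\phi(x)$ then yields

$$|Q^{(j)}(u)|/j!\le\big(3/\min(u,1-u)\big)^j.$$

Interpolation of $Q$ at $j$ nodes of $I$ or $J$ therefore has error at most $2^{-j}$, which is at most $\eta^2$ for some $j=O(L)$.

Because $b\ge\eta$, we obtain polynomials in $(u,v)$ within $\eta$ of $s$ and $z$. On the strip their values stay in $[-5R,5R]$. Substitute them into the interpolant of $G$. The result has degree $O(L^2)$, and its error is $O(\eta)$ since $G$ has bounded first derivatives. On each of the $O(L^2)$ rectangles, the approximation is a sum of a bounded number of terms (12). □

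The next lemma is a known Euclidean recursion. For related versions, see Knuth (1977) and Babichev and Babichev (2026). We give the proof because we need real slopes and polynomial dependence on the degree.

**Lemma 7** *If $\Pi$ has total degree at most $D$, where $D\ge2$, and $\beta_0,\beta_1\in\mathbb R$, then $\sum_{i=0}^{K-1}\Pi(i,\lfloor\beta_1i+\beta_0\rfloor)$ can be computed in $D^{O(1)}\log(2K)$ operations.*

*Proof.* Subtract the nearest integer from $\beta_1$, reverse the order of summation if the result is negative, and subtract the integer part of the intercept. These steps are affine substitutions in $\Pi$, and they leave $0\le\beta_1\le1/2$ and $0\le\beta_0<1$. Put $K'=\lfloor\beta_1(K-1)+\beta_0\rfloor\le K/2$. The sum equals

$$\sum_{i=0}^{K-1}\Pi(i,0)+\sum_{j=1}^{K'}\ \sum_{i=\lceil(j-\beta_0)/\beta_1\rceil}^{K-1}\big[\Pi(i,j)-\Pi(i,j-1)\big],$$

where the second part is empty if $K'=0$. The formulas for sums of powers evaluate the first part. The bracket has total degree at most $D-1$, so the same formulas turn the inner sum into a polynomial of total degree at most $D$ in $j$ and $\lfloor(\beta_0-j)/\beta_1\rfloor$. After $D^{O(1)}$ operations we thus have a problem of the same form and at most half the length. □

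**Lemma 8** *Let each $\tilde h_k$ be a comb function with at most $N$ combs, or a nondecreasing $[0,1]$-valued step function with at most $N$ steps. For any $\rho\in[-1,1]$, the mean product $\tilde g(\rho)$ can be computed to within $\eta$ in $O(NL^C)$ operations, where $C$ is an absolute constant.*

*Proof.* It suffices to attain error $O(\eta)$. Reduce every number of teeth that exceeds $\lceil1/\eta\rceil$ to that value. This changes $\tilde h_k$ pointwise by at most $\eta$.

Each measure in (4) is now a sum of at most $N$ *progressions*, that is, sets of at most $\lceil1/\eta\rceil$ equal masses at equally spaced points. Their convex hulls are disjoint and ordered. Reflection preserves this structure, and $S_\rho(u,v)=1-u-S_{-\rho}(u,1-v)$. We may therefore assume $\rho\ge0$. By Lemma 6, it is enough to integrate one term (12).

Restrict the progressions to $I$ and $J$, and shift the first family by $\kappa$. At most $2N$ pairs, one progression from each family, have intersecting hulls. One merging pass finds them.

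For a pair with disjoint hulls, the indicator is constant, and the integral of each monomial is a product of two moments. These moments are sums of powers. Running totals over the second family give the contribution of all such pairs in $NL^{O(1)}$ operations.

For an intersecting pair, index the points by $i$ and $j$. The indicator becomes $1\{j\le\beta_1i+\beta_0\}$. The range of $i$ splits into at most three intervals, on which the sum over $j$ is empty, partial or complete. On each of them, that sum is a polynomial of degree $O(L^2)$ in $i$ and $\lfloor\beta_1i+\beta_0\rfloor$. Lemma 7 evaluates the pair in $L^{O(1)}$ operations. □

The following reduction is much simpler. It allows (4) to be evaluated as an ordinary sum of at most $M^2$ bivariate normal integrals.

**Lemma 9** *Given a comb function $\tilde h$ with $N$ combs and an integer $M\ge1$, one can find in $O(N+M)$ operations a nondecreasing $[0,1]$-valued function $\bar h$ with at most $M$ steps and $\|\tilde h-\bar h\|\le1/(4M^2)$.*

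*Proof.* Cut $(0,1)$ where $u+\tilde h(u)$ crosses a multiple of $2/M$, and let $\bar h$ be the average of $\tilde h$ on each piece. Within a comb, the cuts and integrals have closed forms, so one pass suffices.

On the interior of a piece, the length $\ell$ and the oscillation $o$ of $\tilde h$ satisfy $\ell+o\le2/M$. Hence $\ell o\le M^{-2}$. The integral $\int_0^u(\tilde h-\bar h)$ vanishes at the cuts. If $u$ divides a piece into lengths $\ell_1$ and $\ell_2$, this integral is $\ell_1\ell_2/\ell$ times the difference between the left and right averages of $\tilde h$. It therefore lies in $[-\ell o/4,0]$. □

### 3.5 Matching Algorithm

In the *unimodal setting*, each marginal is either known to be continuous, or is integer-valued and unimodal with a given mode. In the *general setting*, only non-degeneracy is assumed.

**Algorithm 1: Match**

1. For $n=1,2,4,\dots$, construct $\tilde h_1$ and $\tilde h_2$ as follows, stopping when $\tilde\sigma_1\tilde\sigma_2>0$ and $B\le\delta/4$.
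   - In the unimodal setting, use case (d) of Proposition 5, or case (c) with the points $|i-x_0|<n$ retained.
   - In the general setting, use case (a) followed by Lemma 9 with $M=\lceil\sqrt n\rceil$, and set $\epsilon_k=3/(4n)$.
2. Let $\hat r(\rho)$ be the value of $\tilde r(\rho)$ obtained from Lemma 8 with $\eta=\delta\tilde\sigma_1\tilde\sigma_2/12$.
3. Bisect $[-1,1]$ according to the sign of $\hat r-r^*$. Return the first midpoint at which $|\hat r-r^*|\le2\delta/3$.

Recall that $\sigma=\min(\sigma_1,\sigma_2)$ and $\xi=1/(\delta\sigma^2)$. The algorithm does not need to know $\sigma$.

**Proposition 10** *For every feasible $r^*$ and every $\delta\in(0,1)$, Algorithm 1 returns a solution of (2). The following bounds hold with absolute constants.*

*(i) In the general setting, it uses $O(\xi)$ probes and operations.*

*(ii) In the unimodal setting, it uses $O(\xi^{1/3})$ probes and $O(\xi^{1/3}\log^{C+1}\xi)$ operations.*

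*(iii) If the discrete marginals in (ii) are Pareto with indices at least $\alpha>1$, the exponent $1/3$ can be replaced by $1/(2\alpha+1)$.*

*Proof.* Once $\epsilon_1,\epsilon_2\le1/(20\xi)$, Lemma 1 gives $\tilde\sigma_k^2\ge0.9\sigma^2$, and then $B\le2\delta/9<\delta/4$. By (8), (10) and (11), Step 1 stops with $n$ of order at most $\xi$, $\xi^{1/3}$ or $\xi^{1/(2\alpha+1)}$, respectively. Its total cost is $O(n)$.

At that point $2\epsilon_k\le\tilde\sigma_k^2/4$, so $\tilde\sigma_k^2\ge\frac45\sigma_k^2$ and $1/\eta=O(\xi)$. Also $|\hat r-r|\le\delta/4+\delta/12=\delta/3$. Any returned point therefore satisfies (2).

At a midpoint that is not returned, $\hat r-r^*$ has the sign of $r-r^*$, so the root stays bracketed. A midpoint with $|r-r^*|\le\delta/3$ is always returned. By (5), there are $O(\log\xi)$ bisection steps. Each costs $O(n\log^C\xi)$ operations in the unimodal setting and $O(\sqrt n\log^C\xi)$ in the general setting. □

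By (3), $\xi=O(1/\delta)$ uniformly over marginals whose largest atoms are bounded away from one.

## 4 Lower Bounds

Let $\mathcal D$ be the class of distributions with support $\{1,2,\dots\}$, and let $\mathcal M\subset\mathcal D$ consist of those with nonincreasing masses. Consider deterministic algorithms that know $F_2$, $r^*$ and $\delta$, and that access $F_1$ only by probes, possibly chosen adaptively. Such an algorithm is *valid* on a class if it solves (2) for every $F_1$ in the class for which $r^*$ is feasible. Write $r_0(\rho)$ for the rank correlation when the first marginal is continuous and the second is $F_2$.

**Proposition 11** *In (i) and (ii), let $F_2$ be continuous, or integer-valued and not uniform on two points, and let $r^*=r_0(\rho_0)$ with $0<|\rho_0|<1$. In each part, there is $c=c(F_2,r^*)>0$ such that the assertion holds for all sufficiently small $\delta$.*

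*(i) An algorithm valid on $\mathcal D$ makes at least $c\,\delta^{-1}$ probes on some input.*

*(ii) An algorithm valid on $\mathcal M$ makes at least $c\,\delta^{-1/3}$ probes on some input.*

*(iii) If $F_2$ is Pareto($\alpha$) and $0<r^*<1$, an algorithm valid on $\mathcal M$ makes at least $c\,\delta^{-1/(2\alpha+1)}$ probes on the input $F_1=F_2$.*

*The inputs in (i) and (ii) can be chosen with $\sigma_1^2\to1/12$ as $\delta\to0$.*

*Proof.* Put $f_i=F_1(i)$, $p_i=f_i-f_{i-1}$, and

$$\psi_\rho(u)=\mathbb E[h_2(U_2)-\mu_2\mid U_1=u]/\sigma_2.$$

This function is smooth in $(\rho,u)\in(-1,1)\times(0,1)$. We have

$$\sigma_1r=\sum_jf_j\int_{f_{j-1}}^{f_j}\psi_\rho,\qquad\frac{\partial\sigma_1^2}{\partial f_i}=2(f_i-\mu_1)(p_i-p_{i+1})-p_{i+1}^2.$$

Differentiating the first identity gives

$$\sigma_1\frac{\partial r}{\partial f_i}=(p_i-p_{i+1})\Big[\psi_\rho(f_i)-\frac r{\sigma_1}(f_i-\mu_1)\Big]+\frac{r\,p_{i+1}^2}{2\sigma_1}-\int_{f_{i-1}}^{f_i}[\psi_\rho(f_i)-\psi_\rho(u)]\,du. \tag{14}$$

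*The adversary.* For large $N$, we will specify a base distribution, a set $A$ of indices with $|A|$ of order $N$, and a number $d>0$. Suppose that the algorithm makes at most $|A|/4$ probes on the base distribution. A probe reports at most two of the $f_i$, so at least half of those with $i\in A$ are unreported. Raise all of these by $\lambda\in[0,d]$. Our choices of $d$ keep the distribution in the class. No answer changes, because a quantile probe returns $x$ exactly when $f_{x-1}<u\le f_x$. The output is therefore the same for all $\lambda$.

In each construction, the score functions converge in norm as $N\to\infty$, uniformly over the perturbations. The limit is the identity in (i) and (ii), and $h_2$ in (iii). By Lemma 1, the rank correlations converge uniformly to a continuous, strictly increasing function. This function equals $r^*$ at an interior point $\rho_0$; in (iii), $\rho_0\in(0,1)$ because it takes the values $0$ and $1$ at $0$ and $1$. Hence, for large $N$ and small $\delta$, the target is feasible for all $\lambda$, and the output lies in any prescribed neighborhood of $\rho_0$.

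We will show that, throughout such a neighborhood, $r(\rho)$ changes by at least $c_1N^{-\beta}$ as $\lambda$ goes from $0$ to $d$. Here $c_1>0$, and $\beta=1$, $3$ and $2\alpha+1$ in the three parts. Taking $N=\lfloor(c_1/(3\delta))^{1/\beta}\rfloor$ makes the change at least $3\delta$, which contradicts validity. The algorithm must therefore make more than $|A|/4$ probes.

*Preparation for (i) and (ii).* We claim that $\psi_\rho$ is not affine when $0<|\rho|<1$. Let $\omega$ be the Stieltjes measure of $h_2\circ\Phi$, which is finite and nonzero. The derivative of $\psi_\rho(\Phi(z))$ is a nonzero multiple of the density of $\omega*\mathcal N(0,1-\rho^2)$ at $\rho z$. If $\psi_\rho$ were affine, this convolution would be proportional to $\mathcal N(0,\rho^2)$. Taking Fourier transforms would give $2\rho^2\ge1$ and $\omega\propto\mathcal N(0,2\rho^2-1)$. For continuous $F_2$ this is impossible, since $\omega=\mathcal N(0,1)$. For integer-valued $F_2$, the measure $\omega$ is purely atomic, so it would be a single atom at zero. That is the excluded two-point law, and the claim follows.

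Consequently,

$$\chi_\rho(u)=\psi_\rho(u)-\sqrt{12}\,r_0(\rho)(u-\tfrac12)$$

is nonconstant at $\rho=\rho_0$. Choose a compact interval $J\subset(0,1)$ of positive length, and a neighborhood of $\rho_0$, on which $\chi_\rho$ and $\chi_\rho'$ each have a fixed sign and are bounded away from zero. All estimates below are uniform over this neighborhood and over the perturbations.

For $0\le\gamma<1$, take the base masses

$$p_i=\frac1N+\frac{\gamma}{N^2}\Big(\frac{N+1}2-i\Big),\qquad1\le i\le N.$$

Spread the last mass over $N,N+1,\dots$ in proportions $1/2,1/4,\dots$, so that the distribution belongs to $\mathcal M$. Let $A$ consist of the even $i$ for which $f_i$ lies in the middle third of $J$.

*Part (i).* Take $\gamma=0$ and $d=1/(2N)$. At a raised index, $p_i-p_{i+1}=2\lambda$, so (14) equals

$$2\lambda\,[\chi_\rho(f_i)+o(1)]+O(N^{-2}).$$

Summing over the raised indices and integrating over $\lambda$ gives a change of order $Nd^2$, which is of order $N^{-1}$.

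*Part (ii).* Take a fixed $\gamma>0$ and $d=\gamma/(2N^2)$. Every affected difference $p_i-p_{i+1}$ stays in $[0,2\gamma/N^2]$, so the distribution stays in $\mathcal M$. Multiplied by $N^2$, expression (14) equals

$$-\tfrac12\chi_\rho'(f_i)+O(\gamma)+o(1).$$

For sufficiently small $\gamma$, this has a fixed sign and is bounded away from zero. The change is of order $Nd\,N^{-2}$, which is of order $N^{-3}$.

*Part (iii).* Take the Pareto distribution as base, $A=\{N+1,\dots,2N\}$, and

$$d=\tfrac14\min_{N\le i\le2N+1}(p_i-p_{i+1}),$$

which is of order $N^{-\alpha-1}$. Every affected difference remains at least $2d$, so the distribution stays in $\mathcal M$.

Work in a compact neighborhood of $\rho_0$ inside $(0,1)$. There $\psi_\rho(u)$ increases to $(1-\mu_2)/\sigma_2$ as $u\to1$, uniformly in $\rho$. The bracket in the first term of (14) is thus $(1-r)(1-\mu_2)/\sigma_2+o(1)$, which is bounded below by a positive constant.

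Summed over the raised indices, the first terms of (14) are at least a constant times $Nd$, which is of order $N^{-\alpha}$. The second terms are nonnegative. The integrals sum to at most

$$p_N\,[\psi_\rho(1-)-\psi_\rho(f_N)]=o(N^{-\alpha}).$$

The change is therefore at least a constant times $dN^{-\alpha}$, which is of order $N^{-2\alpha-1}$. □

## 5 Examples

The comparisons in this section follow from the bounds; they are not timings. Let $r^*>0$. The upper error bound in Proposition 5 of Avramidis (2014) is then at least

$$\frac{1}{\sigma_1\sigma_2}\sum_{k=1}^2(t_{k,-}+t_{k,+}^2). \tag{15}$$

Table 1 compares the size of the truncated sum needed to bring (15) below $\delta$ with the cost of Algorithm 1.

**Table 1:** Orders of cost, with $\sigma$ bounded below. The first two rows are worst cases. The truncation entries are lower bounds, the operation counts are upper bounds, and the probe counts are optimal in the sense of Proposition 11.

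| Marginals | Terms in truncated sum | Probes | Operations |
|---|---|---|---|
| Arbitrary discrete | unbounded | $\delta^{-1}$ | $\delta^{-1}$ |
| Unimodal, known mode | unbounded | $\delta^{-1/3}$ | $\delta^{-1/3}\log^{C+1}(1/\delta)$ |
| Both Pareto($\alpha$) | $\delta^{-1/(\alpha-1)}$ | $\delta^{-1/(2\alpha+1)}$ | $\delta^{-1/(2\alpha+1)}\log^{C+1}(1/\delta)$ |

For two Poisson($\lambda$) marginals, $p_{\max}=O(\lambda^{-1/2})$ as $\lambda\to\infty$. Truncation must therefore keep at least a constant times $\lambda$ terms. In contrast, (10) shows that for fixed $\delta$ and all sufficiently large $\lambda$, Algorithm 1 stops at $n=1$.

For two Pareto(1.5) marginals, $0.0405<\sigma^2<0.0413$ and $\mathbb P(X>x)\ge2/(\zeta(1.5)\sqrt{x+1})$ for integers $x\ge1$. At $\delta=10^{-3}$, (15) requires more than $8\times10^8$ terms. Case (c) of Proposition 5, with $w=n=25$, uses at most 101 probes per marginal and gives $\epsilon<1.8\times10^{-6}$. Lemma 9 with $M=180$ adds less than $7.8\times10^{-6}$, and (6) gives $B<10^{-3}$. The same guarantee is thus obtained from an ordinary sum of at most 32,400 terms, without Lemma 8.

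## 6 Conclusion

Replacing the tails by a few combs gives computable error bounds of higher order than those of truncation. For marginals whose largest atoms are bounded away from one, the deterministic probe complexity of rank-correlation matching has order $\delta^{-1}$ in general and $\delta^{-1/3}$ for unimodal integer-valued marginals with known modes. Neither the scale nor the weight of the tails enters the upper bounds.

The operation counts assume exact arithmetic. We have not optimized the logarithmic factor in Lemma 8 or studied its numerical stability, and Lemma 9 is likely to be preferable at moderate tolerances. The complexity of randomized algorithms, and of matching the product-moment correlation, is not settled here.
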